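\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath, natbib, float, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\DeclareMathOperator{\E}{E}
\newcommand{\one}{\mathbf{1}}
\newcommand{\algline}{\rule{\textwidth}{0.2mm}}

\title{Lazy ABC without weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rejection sampling in approximate Bayesian computation (ABC) gives exact independent draws from its target, but must wait for every simulation to finish. Lazy ABC abandons some slow simulations and corrects the resulting bias with importance weights. This paper shows that for outputs with finitely many values the weights are unnecessary, and determines how much time can be saved. One algorithm, with no tuning parameters, returns $n$ exact independent draws from the output distribution of any black-box simulator, however the output depends on the run time $T$. When each output value has positive probability, its CPU time behaves like $(\sqrt{T_1}+\dots+\sqrt{T_{\sqrt n}})^2$ rather than $T_1+\dots+T_n$. Thus it is linear in $n$ whenever $\E\sqrt T<\infty$, and for critical branching processes it is $n\log^2n$ rather than $n^2$. For every run time distribution this rate is the best possible, even for methods with weighted output. The algorithm also minimises the probability of continuing any run beyond time $t$, up to an absolute constant, simultaneously for every simulator, sample size and $t$.
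\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) fits a model by simulating from it and keeping the parameter values whose simulations resemble the data \citep{Marin}. For many models the time taken by a simulation is very variable. An epidemic or a population close to criticality usually dies out at once, but occasionally lasts so long that a few simulations use most of the computing budget. Discarding these changes the target, because a simulation's duration carries information about its outcome. \emph{Lazy ABC} \citep{Prangle} stops simulations at random and gives extra weight to those it completes. The result is a weighted sample, whose averages are correct in the limit of many iterations.

This leaves two basic questions. How much time can any method save by abandoning slow simulations? Must the exact, independent, unweighted draws of rejection sampling be given up to save it? This paper answers both for outputs with $k$ possible values, such as a model indicator or the cell of a histogram. There is a square root saving, it can be had with exact independent draws, and weights do not improve it.

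In more detail, suppose a run of a simulator takes a random time $T$ and returns a label $Y$, with nothing known about their joint distribution. Let $d$ be, up to constants, the expected number of runs needed to see every label, and put $\Lambda=\sqrt{n\min(n,d)}$. The algorithm presented here returns $n$ exact independent copies of $Y$. For all $B$ and $t$ it satisfies
\begin{align*}
\Pr(\text{CPU time exceeds }B)&\le C\Lambda\E\min\{1,\sqrt{T/B}\},\\
\Pr(\text{some run is continued beyond time }t)&\le C\Lambda\Pr(T>t),
\end{align*}
where $C$ is an absolute constant. Completing $n$ runs gives instead $n\E\min\{1,T/B\}$ and $n\Pr(T>t)$. The second bound is optimal for every simulator. For a fixed label distribution $\Lambda$ has order $\sqrt n$, and the first bound then gives the optimal rate for every distribution of $T$. In particular the threshold for exact sampling in linear time is $\E\sqrt T<\infty$ rather than $\E T<\infty$.

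The reason a saving is possible is that the label frequencies of $n$ draws fluctuate by about $n^{-1/2}$. So there is usually no need to find out what happens in the slowest $o(n^{-1/2})$ fraction of runs. The difficulty is to exploit this with no error at all, including on outputs of exponentially small probability, and with no assumption on the tail of $T$. Two devices achieve this. The first writes the distribution of $Y$ as a mixture, with known weights, of \emph{races} whose two slowest runs are abandoned. The second converts a stratified sample from such a mixture into an exact multinomial draw.

Earlier work on stopping simulations has not provided this combination of speed and exactness. Restart strategies \citep{Luby} speed up a randomised algorithm but alter its output distribution. The same bias arises from deadlines in parallel simulation \citep{Glynn} and from interrupting coupling from the past \citep{Propp}. \cite{Fill} avoids it by designing a sampler whose output is independent of its run time, which is not an option for a black box. Multifidelity ABC \citep{PrescottBaker, PrescottWarne} and asynchronous ABC \citep{Herold} return weighted samples, and randomised truncation \citep{Rhee} returns unbiased estimates. \cite{Chen} generate batches from certain perfect samplers in sublinear time, using their internal structure and geometric run time tails. Sample amplification \citep{Axelrod} adds $O(\sqrt n)$ draws to a sample of size $n$ in its classical form, or a small constant fraction for a fixed alphabet, and is approximate.

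Several ingredients are taken from elsewhere. The rule for deciding when to stop is a multi-outcome form of the Bernoulli factory constructions of \cite{Nacu} and \cite{Latuszynski}; see also \cite{Keane}. That literature counts completed inputs, whereas here the saving comes from leaving inputs incomplete. The idea that a draw from a location family needs only coarse knowledge of the location appears in \cite{Wilson}. Stratifying by rank goes back to \cite{McIntyre}. Sampling in inverse proportion to the square root of cost is the classical allocation, used by both \cite{Prangle} and \cite{Rhee}.

Section \ref{sec:background} sets up the problem. Section \ref{sec:algorithm} gives the algorithm and proves that it is exact. Section \ref{sec:tuning} states the upper and lower bounds and describes the automatic tuning which attains them. Section \ref{sec:example} applies the results to epidemic models and Section \ref{sec:discussion} discusses their limitations. The longer proofs are in the appendices.

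\section{Rejection sampling} \label{sec:background}

A \emph{simulator} is a distribution for a pair $(T,Y)$ with $1\le T<\infty$ and $Y\in\{1,\dots,k\}$, where $k\ge2$ is known. Write $p_j=\Pr(Y=j)$. A \emph{sampler} may start independent runs of the simulator, and advance, pause or abandon them as it chooses. When the time spent on a run reaches its value of $T$, the run finishes and reveals its label $Y$. Random numbers and arithmetic are free. The sampler is \emph{exact} if, for every simulator, it halts almost surely and returns $n$ independent draws from $p$.

Two costs are of interest. The \emph{CPU time} $\tau$ is the total time spent on all runs, finished or not. The \emph{patience} $\omega$ is the longest time spent on a single run. This is a lower bound on elapsed time however many processors are available.

\subsection{Notation}

Define
\[
S(t)=\Pr(T>t),\qquad \psi(B)=\E\min\{1,\sqrt{T/B}\}.
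\]
Let $p_{(1)}\le\dots\le p_{(k)}$ be the ordered label probabilities and
\[
d=\max_{j}\frac{\log(1+j)}{p_{(j)}},\qquad \Lambda=\sqrt{n\min(n,d)},\qquad \Lambda_0=\sqrt{nd}+d.
\]
Here $d>1$, and $d=\infty$ if some label has probability zero. For equally likely labels $d=k\log(1+k)$.

A \emph{count vector} $y$ consists of $k$ non-negative integers summing to $n$. Its multinomial probability is $f(y|q)=\binom ny\prod_jq_j^{y_j}$. It suffices to draw $y$ from $f(\cdot|p)$, since listing the labels in a uniformly random order then gives independent draws. Operations on vectors such as $y/q-n$ are componentwise and $\|\cdot\|$ is the maximum norm. The symbols $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

\subsection{Approximate Bayesian computation} \label{sec:abc}

Divide the parameter space into $k$ cells. One ABC simulation draws $\theta$ from the prior, generates a dataset, and accepts if this is close enough to the observations. Let $T_0\ge1$ be its duration and $z>0$ its acceptance probability. To obtain a simulator in the sense above, let a run consist of simulations up to the first acceptance, and let $Y$ be the cell containing the accepted $\theta$. Then $p$ is the vector of ABC posterior cell probabilities. ABC rejection sampling is the sampler which completes $n$ runs.

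\section{Lazy sampling without weights} \label{sec:algorithm}

\subsection{Races}

For $u\in(0,1]$, a \emph{race at $u$} starts $N=\lfloor2/u\rfloor+1$ runs and advances them at equal rates until at most two are unfinished. It returns the label of the third slowest run and abandons any unfinished runs. Ties are broken by giving the runs independent uniform marks.

\begin{lemma} \label{lem:race}
If $U$ is uniform on $(0,1]$ then a race at $U$ returns label $j$ with probability $p_j$.
\end{lemma}

\begin{proof}
Given the time and mark of one run, let $V$ be the probability that an independent run is slower. Then $V>0$ almost surely. A race of size $N$ returns $j$ with probability $N\binom{N-1}2\E[\one\{Y=j\}V^2(1-V)^{N-3}]$. Each size $N\ge3$ has probability $2/\{N(N-1)\}$. The result follows from $\sum_{N\ge3}(N-2)V^2(1-V)^{N-3}=1$.
\end{proof}

A race at $u$ typically lasts until the upper $u$ quantile of $T$. So $u$ controls its cost, and $u$ can be stratified without knowing anything about the simulator.

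\subsection{Stratification} \label{sec:strata}

The algorithm works in rounds $m=1,2,\dots$. It uses finite partitions $\Pi_m$ of $(0,1]$ into intervals, called \emph{strata}. Let $\sigma_m=2^{-m}$. The partitions may be random, but must be independent of the races and satisfy:
\begin{itemize}
\item[C1] $\Pi_{m+1}$ refines $\Pi_m$, and $\sum_{I\in\Pi_m}|I|^2\le\sigma_m^2$.
\end{itemize}
Throughout this section probabilities are conditional on the partitions.

After round $m$ each $I\in\Pi_m$ contains exactly one point at which a race has been held, with result $Y_I$. This is arranged by holding a new race, at a uniformly chosen point, in each stratum which does not yet contain one. The labels $Y_I$, $I\in\Pi_m$, are independent, and by Lemma \ref{lem:race} an unbiased estimate of $p$ is
\[
\hat p_{m,j}=\sum_{I\in\Pi_m}|I|\one\{Y_I=j\}.
\]

Let $\mathcal G_m$ be generated by the points and labels attached to $\Pi_m,\Pi_{m+1},\dots$. The point in $I\in\Pi_m$ lies in a given substratum $J\in\Pi_{m+1}$ with probability $|J|/|I|$, and is then uniform on $J$. Hence the data of later rounds have the same distribution whichever substratum this is. This gives a description of the data in reverse time:
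\begin{equation} \label{eq:reverse}
\parbox{0.85\textwidth}{Given $\mathcal G_{m+1}$, each $I\in\Pi_m$ independently selects a substratum $J\in\Pi_{m+1}$ with probability $|J|/|I|$, and $Y_I=Y_J$.}
\end{equation}
This conditional distribution does not involve the simulator.

\subsection{Algorithm}

Drawing $y$ from $f(\cdot|\hat p_m)$ would not be exact, as the noise in $\hat p_m$ makes the output too dispersed. It is replaced by a slightly smaller function. For a count vector $y$ and a vector $x$ with $0\le x_j\le\sqrt{y_j}/\sigma_m$, let
\[
\Phi_m(x)=\sum_j\left\{x_j\hat p_{m,j}-y_j+y_j\log\frac{y_j}{x_j}\right\}-2\sigma_m^2\|x-n\|^2.
\]
The logarithmic term is zero if $y_j=0$ and $+\infty$ if $x_j=0<y_j$. The sum is a tangent plane to the concave function $q\mapsto\sum_jy_j\log q_j$, evaluated at $\hat p_m$. The last term compensates for noise.

A further factor deals with labels which have rarely been seen. Let $r_j=36y_j$ and
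\[
H_{m,j}=(\sigma_m\sqrt{r_j})^{-r_j}\sum|I_1|\cdots|I_{r_j}|,
\]
where the sum is over ordered tuples of distinct strata in $\Pi_m$ which all have label $j$. Take $H_{m,j}=1$ if $y_j=0$. Finally define
\begin{equation} \label{eq:kernel}
K_m(y)=\binom ny\exp\Big\{\min_x\Phi_m(x)\Big\}\prod_j\min(1,H_{m,j})^{1/2}.
\end{equation}
Write $|K_m|=\sum_yK_m(y)$. Let $\bar K_m(y)=\E[K_m(y)|\mathcal G_{m+1}]$ and $\bar K_0=0$. By \eqref{eq:reverse}, $\bar K_m(y)$ is a finite sum which can be evaluated in round $m+1$.

\begin{lemma} \label{lem:kernel}
Under C1 the following hold for all $m$ and $y$.
\begin{itemize}
\item[(a)] $K_m(y)\le f(y|\hat p_m)$.
\item[(b)] $\bar K_m(y)\le K_{m+1}(y)$.
\item[(c)] If $d<\infty$ then $\E[1-|K_m|]\le C\sigma_m^2\Lambda_0^2$.
\end{itemize}
\end{lemma}

\begin{proof} See Appendix \ref{app:kernel}. \end{proof}

The sampler is Algorithm \ref{alg:main}. Steps 1 and 2 revert to rejection sampling when some label is too rare for a saving to be possible. By parts (a) and (b) of the lemma, the probabilities in step 3c are non-negative and sum to at most one.

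\begin{algorithm}[htp]
\algline \\
{\bf Input:}
\begin{itemize}
\item A simulator, its number of labels $k$, and a sample size $n$.
\end{itemize}
{\bf Algorithm:}
\begin{enumerate}
\item[1] Complete runs one at a time until every label has appeared or $n$ runs have been made.
\item[2] If some label has not appeared, complete $n$ new runs and return their labels.
\item[3] Otherwise repeat the following for $m=1,2,\dots$.
\begin{enumerate}
\item[a] Choose $\Pi_m$ as in Section \ref{sec:methods}.
\item[b] Hold a race at a uniform point of each stratum which contains no earlier point.
\item[c] Select each count vector $y$ with probability
\[
\frac{K_m(y)-\bar K_{m-1}(y)}{1-|\bar K_{m-1}|}
\]
and go to step 4. With the remaining probability continue to the next round.
\end{enumerate}
\item[4] Return $y_j$ copies of each label $j$, in uniformly random order.
\end{enumerate}
{\bf Output:}\\ A sequence of $n$ labels.\\
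\algline
\caption{Lazy sampling without weights \label{alg:main}}
\end{algorithm}

\begin{theorem} \label{thm:exact}
For any choice of partitions satisfying C1, Algorithm \ref{alg:main} is exact. Given the partitions, and that step 3 is reached, the probability that round $m+1$ is needed is at most $C4^{-m}\Lambda_0^2$.
\end{theorem}

\begin{proof}
Step 1 is independent of the later steps and step 2 is exact. So consider step 3, which can only be reached if $d<\infty$. The claim is that
\[
\Pr(y\text{ is selected in rounds }1,\dots,m\mid\mathcal G_m)=K_m(y).
\]
Suppose this holds for $m-1$. As $\mathcal G_m\subset\mathcal G_{m-1}$, the probability given $\mathcal G_m$ that $y$ is selected before round $m$ is $\bar K_{m-1}(y)$. This is also true when $m=1$. Hence round $m$ is reached with conditional probability $1-|\bar K_{m-1}|$; in particular a zero denominator almost surely does not arise. The probabilities in step 3c are $\mathcal G_m$-measurable, so this round contributes $K_m(y)-\bar K_{m-1}(y)$. This proves the claim.

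Lemma \ref{lem:kernel}(c) now gives the bound on the number of rounds, and so the algorithm halts. Since $\hat p_m\to p$ in probability, part (a) gives
\[
\Pr(y\text{ is selected})=\lim_m\E K_m(y)\le\lim_m\E f(y|\hat p_m)=f(y|p).
\]
Both sides sum to one over $y$, so they are equal.
\end{proof}

\section{Tuning} \label{sec:tuning}

The partitions affect only the cost of the algorithm. Section \ref{sec:theory} states the cost achieved and shows that it is optimal. Section \ref{sec:methods} gives the rule which chooses the partitions.

\subsection{Theory} \label{sec:theory}

\begin{theorem} \label{thm:upper}
For every simulator, every $n$ and all $B,t>0$, Algorithm \ref{alg:main} satisfies
\[
\Pr(\tau>B)\le C\Lambda\psi(B),\qquad\Pr(\omega>t)\le C\Lambda S(t).
\]
\end{theorem}

\begin{proof} See Appendix \ref{app:upper}. \end{proof}

The second bound cannot be improved at any simulator, even by an exact sampler designed with that simulator in mind.

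\begin{theorem} \label{thm:patience}
For every exact sampler, every simulator, every $n$ and all $t>0$,
\[
\Pr(\omega>t)\ge c\min\{1,\Lambda S(t)\}.
\]
If some label has probability zero, or the set of labels is infinite, then $\Pr(\omega>t)\ge1-\{1-S(t)\}^n$. This is attained by completing $n$ runs.
\end{theorem}

\begin{proof} See Appendix \ref{app:patience}. \end{proof}

Since $\tau\ge\omega$, this also matches the CPU time bound, for all $n$, $p$ and $B$, whenever $\psi$ is bounded by a multiple of $S$. An example is $S(t)\asymp t^{-\alpha}$ with $\alpha<1/2$. It shows too that every exact sampler has $\E\tau=\infty$ when $\E T=\infty$, which is why the results concern probabilities rather than expectations.

The next result covers all tails. It requires that the run time does not determine the label:
\begin{itemize}
\item[C2] For some $\gamma>0$, both $\Pr(Y=1|T)\ge\gamma$ and $\Pr(Y=2|T)\ge\gamma$ almost surely.
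\end{itemize}
This places no restriction on the distribution of $T$.

\begin{theorem} \label{thm:cpu}
At any simulator satisfying C2, every exact sampler has
\[
\Pr(\tau\le B)\le3\exp\{-\gamma^2n\psi(B)^2/16\}.
\]
Furthermore, any procedure which estimates $p_1$ with mean squared error at most $1/n$ for all simulators has $\Pr(\tau\le B)\le12/\{\gamma\sqrt n\,\psi(B)\}$.
\end{theorem}

\begin{proof} See Appendix \ref{app:cpu}. \end{proof}

The second statement applies to weighted methods, including lazy ABC with any tuning based on run times. So producing $n$ exact draws costs the same, in rate, as estimating a single probability to the accuracy of $n$ draws.

\begin{corollary} \label{cor:law}
Fix a simulator with every $p_j>0$, and budgets $B_n$.
\begin{itemize}
\item[(a)] If $\sqrt n\,\psi(B_n)\to0$ then Algorithm \ref{alg:main} has $\Pr(\tau\le B_n)\to1$. If $\E\sqrt T<\infty$ then $\tau/n$ is bounded in probability.
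\item[(b)] Assume C2. If $\sqrt n\,\psi(B_n)\to\infty$ then every exact sampler has $\Pr(\tau\le B_n)\to0$. If $\E\sqrt T=\infty$ then $\tau/n\to\infty$ in probability.
\end{itemize}
\end{corollary}

\begin{proof}
Use Theorems \ref{thm:upper} and \ref{thm:cpu}, noting that $\sqrt n\,\psi(an)=a^{-1/2}\E\sqrt{\min(T,an)}$.
\end{proof}

Table \ref{tab:rates} evaluates these rates for some standard tails.

\begin{table}[htp]
\centering
\fbox{
\begin{tabular}{l|cc|cc}
& \multicolumn{2}{c|}{CPU time} & \multicolumn{2}{c}{Patience}\\
Order of $S(t)$ & Rejection & Optimal & Rejection & Optimal\\
\hline
$t^{-\alpha}$, $\alpha>1$ & $n$ & $n$ & $n^{1/\alpha}$ & $n^{1/(2\alpha)}$\\
$t^{-1}$ & $n\log n$ & $n$ & $n$ & $n^{1/2}$\\
$t^{-\alpha}$, $1/2<\alpha<1$ & $n^{1/\alpha}$ & $n$ & $n^{1/\alpha}$ & $n^{1/(2\alpha)}$\\
$t^{-1/2}$ & $n^2$ & $n\log^2n$ & $n^2$ & $n$\\
$t^{-\alpha}$, $0<\alpha<1/2$ & $n^{1/\alpha}$ & $n^{1/(2\alpha)}$ & $n^{1/\alpha}$ & $n^{1/(2\alpha)}$\\
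$1/\log t$ & $e^{\Theta(n)}$ & $e^{\Theta(\sqrt n)}$ & $e^{\Theta(n)}$ & $e^{\Theta(\sqrt n)}$
\end{tabular}}
\caption{\label{tab:rates} Orders in probability of the cost of $n$ exact draws, for fixed $p$ with positive entries. Algorithm \ref{alg:main} attains every optimal entry without knowing the tail. Optimality of the CPU time in the first four rows is under C2.}
\end{table}

\subsubsection{Consequences for ABC}

An ABC algorithm has more freedom than the samplers above, as it can choose $\theta$ and sees each rejected simulation. This does not change the rate. Define $\psi_0$ from $T_0$ in the same way as $\psi$ from $T$.

\begin{corollary} \label{cor:abc}
In the setting of Section \ref{sec:abc}, Algorithm \ref{alg:main} returns $n$ exact independent draws from the ABC posterior on cells, and $\Pr(\tau>B)\le C\Lambda\psi_0(B)/z$.

Conversely, consider an algorithm which chooses the $\theta$ of each simulation, observes only durations and acceptance decisions, and is exact for every model with the given prior. Suppose that every $p_j>0$ and $0<\gamma\le\Pr(\text{accept}\mid\theta,T_0)\le1/2$. Then $\Pr(\tau\le B)\le3\exp\{-c'n\psi_0(B)^2\}$, where $c'>0$ depends only on $\gamma$ and $p$.
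\end{corollary}

\begin{proof} See Appendix \ref{app:cpu}. \end{proof}

\subsection{Methods} \label{sec:methods}

To minimise cost subject to C1, the length of a stratum should be roughly proportional to the square root of the cost of a race there. These costs are estimated from a pilot run. The estimates are smoothed, so that a pilot which misses part of the tail does little harm.

In round $m$ let $M=2^{m+2}$ and complete $M$ new runs. For $i\ge0$ let $Z_i$ be the number of these with $T\ge4^i$, and let $R=\sum_i2^iZ_i$. For $s,u>0$ put $g_s(u)=u^{-1}\min\{\sqrt{u/s},\sqrt{s/u}\}$. The target length of a stratum at $u$ is
\begin{equation} \label{eq:h}
h(u)=\frac1{M^2}\Bigg\{g_{1/M}(u)+\sum_{i:Z_i>0}\frac{2^iZ_i}R\,g_{Z_i/M}(u)\Bigg\}.
\end{equation}
Let $\Pi^*_m$ consist of $(0,1/M]$ together with the maximal dyadic intervals $(a,b]\subset(1/M,1]$ for which $b-a\le h(b)$. Take $\Pi_m$ to be the common refinement of $\Pi_1^*,\dots,\Pi_m^*$.

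Each $g_s$ is decreasing and has integral $4$ over $(0,\infty)$. Therefore
\[
\sum_{I\in\Pi_m}|I|^2\le\sum_{I\in\Pi^*_m}|I|^2\le M^{-2}+\int_0^\infty h(u)\,du=9M^{-2}\le\sigma_m^2,
\]
and C1 holds whatever the pilots show.

\section{Example: infectious diseases} \label{sec:example}

In a large population, the number of infectious individuals early in a Markovian SIR epidemic is approximated by a random walk. This steps up with probability $a=R_0/(1+R_0)$, where $R_0$ is the basic reproduction number, and otherwise steps down. Consider an outbreak started by one case, with $R_0\le1$. Its number of transitions $T_0$ satisfies
\[
\Pr(T_0=2i+1\mid R_0)=\frac1{i+1}\binom{2i}ia^i(1-a)^{i+1}\asymp i^{-3/2}\{1-(1-2a)^2\}^i.
\]

First suppose that $R_0$ has a uniform prior on $(0,1)$ and that its posterior is wanted on a fixed histogram whose cells all have positive probability. Integrating over $R_0$ gives $\Pr(T_0>t)\asymp t^{-1}$. So a simulation has infinite mean duration, although every outbreak is subcritical. Rejection sampling takes time of order $n\log n$. By Corollary \ref{cor:abc}, Algorithm \ref{alg:main} gives output with the same distribution in time of order $n$.

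Next suppose that the task is model choice, and that one candidate is the critical model $R_0=1$ while the others are subcritical. Now $\Pr(T_0>t)\asymp t^{-1/2}$, so $\psi_0(B)\asymp B^{-1/2}\log B$. Rejection sampling takes time of order $n^2$, and Algorithm \ref{alg:main} reduces this to $n\log^2n$. The same holds for any non-degenerate critical branching process with finite offspring variance, when cost is proportional to total progeny.

\section{Discussion} \label{sec:discussion}

This paper has shown that slow runs of a black-box simulator can be abandoned while keeping the output exact, independent and unweighted. Obtaining $n$ draws requires only the patience needed to complete about $\sqrt{n\min(n,d)}$ runs, and no exact method manages with less. For a fixed label distribution the optimal CPU time $B$ is determined by $n\psi(B)^2\asymp1$, and weighted methods obey the same law.

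The results also show when the weights of lazy ABC are needed. With $k$ equally likely cells the saving in patience is governed by the ratio $n/(k\log k)$, so it disappears as the histogram becomes as fine as the sample. For a continuous output, Theorem \ref{thm:patience} shows that no exact black-box sampler needs less patience than rejection sampling.

There are three main limitations. First, only simulation time has been counted. The constants are large and evaluating $\bar K_m$ directly is expensive, so further work is needed to make the algorithm practical. Second, the CPU time bound has been shown to have the right dependence on $d$ only when $\psi$ is comparable to $S$. For light tails and large $d$ the bound is worse than the cost of rejection sampling, and the best dependence on $d$ for intermediate tails is open. Third, the algorithm looks only at elapsed time. Lazy ABC can also use the intermediate state of a simulation to predict its outcome. Theorem \ref{thm:patience} and its proof are unaffected by such information, but Theorem \ref{thm:cpu} assumes that it is absent.

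\appendix

\section{Multinomial bounds} \label{app:multinomial}

Two published results are used here. Multinomial counts are negatively associated, so $\Pr(y_i>a_i\text{ for all }i\in A)\le\prod_{i\in A}\Pr(y_i>a_i)$ \citep{JoagDev}. Also, a $\text{Binomial}(n,q)$ variable with $q>1/n$ is at least its mean with probability greater than $1/4$ \citep{Greenberg}. Applying the latter to the number of failures, and treating $n=1$ directly, shows that a $\text{Binomial}(n,q)$ variable with $q<1/2$ is at most its mean with probability at least $1/4$.

\begin{lemma} \label{lem:multinomial}
Suppose $d<\infty$.
\begin{itemize}
\item[(a)] If $y\sim f(\cdot|q)$ and $q\ge p/2$ then $\E\|y/q-n\|^2\le C\Lambda_0^2$.
\item[(b)] If $y\sim f(\cdot|p)$ then $\E\max_j(n-y_j/p_j)\ge c\Lambda$.
\item[(c)] The number $N_0$ of runs needed to see every label has $\E N_0\le Cd$ and $\Pr(N_0\le n)\le Cn/d$.
\end{itemize}
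\end{lemma}

\begin{proof}
Order the labels so that $p_j=p_{(j)}$. Then $p_j\ge\log(1+j)/d$. Note that
\begin{equation} \label{eq:zeta}
\sum_{j\ge1}(1+j)^{-w}\le C2^{-w}\quad\text{for }w\ge2.
\end{equation}
Also there is an index $\ell\le k-1$ with
\begin{equation} \label{eq:ell}
p_\ell\le\min\{1/2,\ 2\log(1+\ell)/d\}.
\end{equation}
Indeed, take the maximiser in the definition of $d$, unless this is $k$. In that case take $\ell=k-1$ and use $\log(1+k)\le2\log k$.

(a) Bernstein's inequality gives $\Pr(|y_j/q_j-n|>\sqrt{2nv/q_j}+v/q_j)\le2e^{-v}$. Take $v=w\log(1+j)$ with $w\ge2$, so that $v/q_j\le2wd$. By \eqref{eq:zeta}, $\Pr(\|y/q-n\|>2w\Lambda_0)\le C2^{-w}$. Integrating gives the result.

(b) Let $\epsilon=\Lambda/(2n)\le1/2$, and for $i\le\ell$ let $A_i=\{y_i\le(1-\epsilon)np_i\}$. This event would have probability at least $1/4$ if the success probability were $(1-\epsilon)p_i$. The corresponding likelihood ratio has second moment
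\[
\left(1+\frac{\epsilon^2p_i}{1-p_i}\right)^n\le e^{2n\epsilon^2p_i}\le e^{dp_i/2}\le1+\ell.
\]
By Cauchy--Schwarz, $\Pr(A_i)\ge1/\{16(1+\ell)\}\ge1/(32\ell)$. By negative association some $A_i$ occurs with probability at least $1-e^{-1/32}$. The maximum in (b) is then at least $\Lambda/2$, and it is always non-negative.

(c) For integers $i\ge2d$, a union bound and \eqref{eq:zeta} give $\Pr(N_0>i)\le C2^{-i/d}$. Hence $\E N_0\le Cd$. For the second claim it can be assumed that $v=4n/d\le1/2$. By \eqref{eq:ell}, each label $i\le\ell$ is missing from $n$ runs with probability at least $e^{-2np_\ell}\ge(1+\ell)^{-v}$. Negative association gives
\[
\Pr(N_0\le n)\le\{1-(1+\ell)^{-v}\}^\ell\le v\log(1+\ell)\{1-(1+\ell)^{-1/2}\}^{\ell-1}\le Cv.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:kernel}} \label{app:kernel}

The proof starts with bounds on $H_{m,j}$. For $y_j>0$,
\begin{equation} \label{eq:Hbounds}
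\left(\frac{\hat p_{m,j}}{6\sigma_m\sqrt{y_j}}-2\right)_+^{r_j}\le H_{m,j}\le\left(\frac{\hat p_{m,j}}{6\sigma_m\sqrt{y_j}}\right)^{r_j}.
\end{equation}
The upper bound follows by allowing repeated strata in the sum. For the lower bound, call a stratum short if its length is at most $\sigma_m/\sqrt{r_j}$. By C1 the others have total length at most $\sigma_m\sqrt{r_j}$. When $r_j$ distinct short strata with label $j$ are chosen in turn, those available at each step therefore have total length at least $\hat p_{m,j}-2\sigma_m\sqrt{r_j}$.

\subsection{Part (a)}

Drop the last term of $\Phi_m$ and take $x_j=\min\{y_j/\hat p_{m,j},\sqrt{y_j}/\sigma_m\}$, with $x_j=0$ if $y_j=0$. If $\hat p_{m,j}\ge\sigma_m\sqrt{y_j}$ then label $j$ contributes the factor $\hat p_{m,j}^{\,y_j}$ to $e^{\Phi_m(x)}$. Otherwise it contributes at most $(\sigma_m\sqrt{y_j})^{y_j}$, while \eqref{eq:Hbounds} gives $H_{m,j}^{1/2}\le\{\hat p_{m,j}/(\sigma_m\sqrt{y_j})\}^{y_j}$. In both cases its total contribution to \eqref{eq:kernel} is at most $\hat p_{m,j}^{\,y_j}$.

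\subsection{Part (b)}

All expectations in this subsection are conditional on $\mathcal G_{m+1}$. Let $x$ minimise $\Phi_{m+1}$ and put $x'_j=\min\{x_j,\sqrt{y_j}/\sigma_m\}$, so that $x'$ is in the domain of $\Phi_m$. Let $D=\{j:H_{m+1,j}<1\}$. By Cauchy--Schwarz,
\begin{equation} \label{eq:CS}
\bar K_m(y)\le\binom ny\Big(\E e^{2\Phi_m(x')}\Big)^{1/2}\Bigg(\E\prod_{j\in D}H_{m,j}\Bigg)^{1/2}.
\end{equation}

Consider the first expectation. By \eqref{eq:reverse}, $x'\cdot\hat p_m=\sum_I|I|x'_{Y_I}$ is a sum of independent terms, with mean $x'\cdot\hat p_{m+1}$. The term for $I$ lies in an interval of length $2|I|\|x'-n\|$. Hoeffding's lemma \citep{Hoeffding} states that a centred variable $\xi$ lying in an interval of length $b$ has $\E e^\xi\le e^{b^2/8}$. With C1 this gives
\[
\E\exp\{2x'\cdot(\hat p_m-\hat p_{m+1})\}\le\exp(2\sigma_m^2\|x'-n\|^2).
\]
As $\sigma_m^2-2\sigma_m^2\le-2\sigma_{m+1}^2$, it follows that
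\begin{equation} \label{eq:first}
\Big(\E e^{2\Phi_m(x')}\Big)^{1/2}\le e^{\Phi_{m+1}(x')}.
\end{equation}

Next $x'$ is compared with $x$. If $x'_j<x_j$ then $x'_j=\sqrt{y_j}/\sigma_m$, so
\[
y_j\log(x_j/x'_j)\le2\sigma_{m+1}\sqrt{y_j}\,(x_j-x'_j).
\]
Considering the coordinate which attains $\|x-n\|$ shows that $\|x-n\|^2-\|x'-n\|^2\le\sum_j2x_j(x_j-x'_j)$. Since $x_j\le\sqrt{y_j}/\sigma_{m+1}$, these bounds give
\[
\Phi_{m+1}(x')-\Phi_{m+1}(x)\le\sum_j(x_j-x'_j)\big(6\sigma_{m+1}\sqrt{y_j}-\hat p_{m+1,j}\big).
\]
For $j\notin D$ the summand is at most zero, by the upper bound in \eqref{eq:Hbounds}. For $j\in D$ it is at most $3y_j$, because $x_j-x'_j\le\sqrt{y_j}/\sigma_m$. Thus
\begin{equation} \label{eq:second}
\Phi_{m+1}(x')\le\Phi_{m+1}(x)+3\sum_{j\in D}y_j.
\end{equation}

Finally expand $\prod_{j\in D}H_{m,j}$. Apart from the normalising constants it is a sum, over tuples of distinct strata of $\Pi_m$, of products of terms $|I|\one\{Y_I=j\}$. By \eqref{eq:reverse} the terms in each product are independent, with means $\sum_{J\subset I}|J|\one\{Y_J=j\}$. The expectation is therefore the corresponding sum for $\Pi_{m+1}$, restricted to tuples whose members lie in different strata of $\Pi_m$. Dropping this restriction and using $\sigma_m=2\sigma_{m+1}$ gives
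\begin{equation} \label{eq:third}
\E\prod_{j\in D}H_{m,j}\le\prod_{j\in D}2^{-36y_j}H_{m+1,j}.
\end{equation}
Substitute \eqref{eq:first}--\eqref{eq:third} into \eqref{eq:CS}. As $e^32^{-18}<1$, the result is at most $K_{m+1}(y)$.

\subsection{Part (c)}

Drop the subscript $m$. It can be assumed that $\sigma\Lambda_0$ is less than a small absolute constant, as otherwise there is nothing to prove. Let $\mathcal E$ be the event $\hat p\ge p/2$. By Hoeffding's inequality and \eqref{eq:zeta},
\[
\Pr(\mathcal E^c)\le\sum_j\exp\left(-\frac{p_{(j)}^2}{2\sigma^2}\right)\le\sum_j(1+j)^{-\log2/(2\sigma^2d^2)}\le C\sigma^2d^2.
\]
Let $x^*=y/\hat p$. It is shown below that on $\mathcal E$
\begin{equation} \label{eq:defect}
K(y)\ge f(y|\hat p)\big(1-4\sigma^2\|x^*-n\|^2\big).
\end{equation}
Summing over $y$ and applying Lemma \ref{lem:multinomial}(a) with $q=\hat p$ then completes the proof.

To prove \eqref{eq:defect} it suffices to consider $y$ with $\sigma\|x^*-n\|\le1$. On $\mathcal E$ every $\hat p_j\ge1/(3d)$. So, as $\sigma\Lambda_0$ is small,
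\[
\frac{\sigma^2y_j}{\hat p_j^2}=\frac{\sigma^2x^*_j}{\hat p_j}\le3(\sigma^2nd+\sigma d)\le18^{-2}.
\]
That is, $\hat p_j\ge18\sigma\sqrt{y_j}$. By \eqref{eq:Hbounds} every $H_j\ge1$.

Now take any $x$ in the domain of $\Phi$. If $y_j=0$ then $x_j=x^*_j=0$. Otherwise let $\xi=x_j/x^*_j$. The $j$th term of the sum in $\Phi(x)$ equals $y_j\log\hat p_j+y_j(\xi-1-\log\xi)$. Using $\xi-1-\log\xi\ge(\xi-1)^2/\{2\max(1,\xi)\}$ and $x_j\le\sqrt{y_j}/\sigma$,
\[
y_j(\xi-1-\log\xi)\ge(x_j-x^*_j)^2\min\left\{\frac{\hat p_j^2}{2y_j},\frac{\hat p_j}{2x_j}\right\}\ge9\sigma^2(x_j-x^*_j)^2.
\]
Also $2\sigma^2\|x-n\|^2\le4\sigma^2\|x^*-n\|^2+4\sigma^2\|x-x^*\|^2$. Hence $\Phi(x)\ge\sum_jy_j\log\hat p_j-4\sigma^2\|x^*-n\|^2$, which implies \eqref{eq:defect}.

\section{Proof of Theorem \ref{thm:upper}} \label{app:upper}

Assume $B\ge1$, since otherwise $\psi(B)=1$.

\subsection{The cost of a round}

Two dyadic intervals are either nested or disjoint. So a stratum of $\Pi_m$ which is not in $\Pi_{m-1}$ belongs to $\Pi^*_m$. The work of round $m$ is therefore part of a \emph{full round}, made up of the pilot and one new race in every stratum of $\Pi^*_m$. Let $\tau_m$ and $\omega_m$ be the CPU time and patience of a full round.

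\begin{lemma} \label{lem:round}
With $M=2^{m+2}$, $\E\min(1,\tau_m/B)\le CM\psi(B)$ and $\Pr(\omega_m>t)\le CMS(t)$.
\end{lemma}

\begin{proof}
Write $\psi$ for $\psi(B)$. Call a run \emph{active at $t$} if more than time $t$ is spent on it. If a collection of runs uses total time $\tau'$ then
\begin{equation} \label{eq:active}
\min(1,\tau'/B)\le B^{-1}\int_0^B(\text{number active at }t)\,dt.
\end{equation}
In a race at $u$ the number active at $t$ is $X\one\{X\ge3\}$, where $X\sim\text{Binomial}(N,S(t))$ and $N\le3/u$. This is at most both $X$ and $X(X-1)(X-2)$. So its mean is at most
\begin{equation} \label{eq:racecost}
27\,\beta(S(t)/u),\qquad\text{where }\beta(v)=\min(v,v^3)\le v^2.
\end{equation}
Since $\min(1,\cdot)$ is subadditive, the three parts of the round can be treated separately.

\emph{Pilot.} This contributes at most $M\E\min(1,T/B)\le M\psi$ to the first bound and $MS(t)$ to the second.

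\emph{The stratum $(0,1/M]$.} Its point has density $M$. Markov's inequality gives $S(t)\le\psi\sqrt{B/t}$ for $t\le B$. Also $\int_0^BS(t)t^{-1/2}dt=2\sqrt B\psi$. Hence $\int_0^BS(t)^2dt\le2B\psi^2$. Splitting at $u=\psi$ and using \eqref{eq:active} and \eqref{eq:racecost}, the contribution to the first bound is at most
\[
M\psi+\frac{27M}B\int_\psi^\infty\int_0^B\frac{S(t)^2}{u^2}\,dt\,du\le55M\psi.
\]
The contribution to the second is at most $M\int_0^\infty\min\{1,27(S(t)/u)^3\}\,du\le CMS(t)$.

\emph{The other strata.} First it is shown that the stratum $I$ containing $u>1/M$ has $|I|\ge h(u)/6$. If the dyadic parent of $I$ has left endpoint zero then $|I|\ge u/2$. The claim follows as $g_s(u)\le1/u$ implies $h(u)\le2/(M^2u)\le2u$. Otherwise the parent lies in $(1/M,1]$ and its right endpoint is at most $2u$. Maximality of $I$ then gives $2|I|>h(2u)\ge2^{-3/2}h(u)$.

The points in these strata therefore have intensity at most $6/h(u)$. Let $a(t)$ be the expected number of their runs which are active at $t$, given the pilot. Then $a(t)\le C\int_0^\infty\beta(S(t)/u)h(u)^{-1}du$. Note that $1/g_s(u)\le s^{1/2}u^{1/2}+s^{-1/2}u^{3/2}$, and that
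\[
\int_0^\infty\beta(S/u)u^{1/2}du=\tfrac83S^{3/2},\qquad\int_0^\infty\beta(S/u)u^{3/2}du=\tfrac83S^{5/2}.
\]
So if $h\ge vM^{-2}g_{Z/M}$ and $MS(t)\le\mu$ then
\begin{equation} \label{eq:a}
a(t)\le Cv^{-1}\big(\mu^{3/2}Z^{1/2}+\mu^{5/2}Z^{-1/2}\big).
\end{equation}
By \eqref{eq:h} this always applies with $v=Z=1$. Taking $\mu=MS(t)$ gives $a(t)\le CMS(t)$ whenever $MS(t)\le1$. This completes the proof of the second bound.

For the first, cover $[0,B]$ by the window $[0,4)$, with index $i=0$, and the windows $[4^i,4^{i+1})$ with $i\ge1$ and $4^i\le B$. In window $i$, $MS(t)\le\mu_i$ where $\mu_i=\E Z_i=M\Pr(T\ge4^i)$. Apply \eqref{eq:a} with $Z=Z_i$ and $v=2^iZ_i/R$ if $Z_i>0$, and with $v=Z=1$ otherwise. On the event $R\le2\sqrt B$ both cases give
\[
a(t)\le C\sqrt B\,2^{-i}\big(\mu_i^{3/2}\tilde Z_i^{-1/2}+\mu_i^{5/2}\tilde Z_i^{-3/2}\big),\qquad\tilde Z_i=\max(Z_i,1).
\]
Windows with $\mu_i=0$ contribute nothing. Otherwise, as $Z_i$ is binomial,
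\[
\E\tilde Z_i^{-2}\le6\E\frac1{(Z_i+1)(Z_i+2)}\le6\mu_i^{-2}.
\]
By Jensen's inequality the term in brackets has mean at most $C\mu_i$. Summing over windows,
\[
\E\left[\one\{R\le2\sqrt B\}\int_0^Ba(t)\,dt\right]\le C\sqrt B\sum_{i:4^i\le B}2^i\mu_i\le CM\sqrt B\E\sqrt{\min(T,B)}=CMB\psi.
\]
Finally $R$ is at most twice the sum of $\sqrt T$ over the pilot runs, so $\Pr(R>2\sqrt B)\le M\psi$ by Markov's inequality applied to the sum of $\min(1,\sqrt{T/B})$. The first bound now follows from \eqref{eq:active}.
\end{proof}

\subsection{The total cost}

The expected number of runs in steps 1 and 2 is $\E\min(N_0,n)+n\Pr(N_0>n)\le2\E\min(N_0,n)$. By Lemma \ref{lem:multinomial}(c) this is at most $C\min(n,d)\le C\Lambda$. By Wald's identity these steps contribute at most $C\Lambda\psi(B)$ to $\E\min(1,\tau/B)$, and $C\Lambda S(t)$ to $\Pr(\omega>t)$.

Suppose step 3 is reached. Given all the pilots, the new races of round $m$ are independent of the event that this round is needed. Theorem \ref{thm:exact} bounds the conditional probability of that event by $\min(1,C4^{-m}\Lambda_0^2)$. So by Lemma \ref{lem:round} the contribution of step 3 to $\E\min(1,\tau/B)$ is at most
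\[
\Pr(N_0\le n)\sum_{m\ge1}\min(1,C4^{-m}\Lambda_0^2)\,C2^m\psi(B)\le C\Pr(N_0\le n)\Lambda_0\psi(B).
\]
If $n\ge d$ then $\Lambda_0\le2\Lambda$. If $n<d<\infty$ then $\Lambda_0\le2d$ and $\Pr(N_0\le n)\le Cn/d$. In both cases the contribution is at most $C\Lambda\psi(B)$. Since $\Pr(\tau>B)\le\E\min(1,\tau/B)$, this proves the first claim. The same calculation with $S(t)$ in place of $\psi(B)$ proves the second.

\section{Lower bounds}

\subsection{Proof of Theorem \ref{thm:patience}} \label{app:patience}

Let $s=S(t)$, which can be assumed positive. Define a simulator $Q_j$ by changing the label to $j$ whenever $T>t$. On the event $\omega\le t$ the sampler sees no changed label. So any output, jointly with this event, has the same probability under $Q_j$ as under the original simulator.

Under $Q_j$ the output avoids label $j$ with probability at most $(1-s)^n$. Under the original simulator it contains $j$ with probability at most $np_j$. Hence $\Pr(\omega\le t)\le(1-s)^n+np_j$. This proves the last part of the theorem, as there $\inf_jp_j=0$. It also proves the first part when $d=\infty$.

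Now suppose $d<\infty$, and let $b_i=\Pr(Y=i,T>t)$. The label distribution of $Q_j$ is given by $q^{(j)}_i=p_i-b_i+s\one\{i=j\}$. The inequality $v\le e^{v-1}$ gives
\[
f(y|q^{(j)})\le f(y|p)\exp(sy_j/p_j-X),\qquad\text{where }X=\sum_ib_iy_i/p_i.
\]
Let $W=X-s\min_jy_j/p_j$, so that $0\le W\le X$. By exactness under every $Q_j$, the probability of having counts $y$ and $\omega\le t$ is at most $f(y|p)e^{-W}$. Taking expectations over $y\sim f(\cdot|p)$ and using Cauchy--Schwarz,
\begin{equation} \label{eq:W}
\Pr(\omega>t)\ge\E[1-e^{-W}]\ge\E\frac W{1+W}\ge\frac{(\E W)^2}{\E W+\E W^2}.
\end{equation}

Since $\E X=ns$, Lemma \ref{lem:multinomial}(b) gives $\E W\ge cs\Lambda$. If $n\ge d$ then $W\le2s\|y/p-n\|$ and Lemma \ref{lem:multinomial}(a) give $\E W^2\le Cs^2\Lambda^2$. If $n<d$ then $\Lambda=n$. As $X$ is a sum of $n$ independent $[0,1]$-valued variables of mean $s$, in this case $\E W^2\le\E X^2\le s\Lambda+s^2\Lambda^2$. The right hand side of \eqref{eq:W} increases with $\E W$ and decreases with $\E W^2$. It is therefore at least $cs\Lambda/(1+s\Lambda)$, as required.

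\subsection{Proofs of Theorem \ref{thm:cpu} and Corollary \ref{cor:abc}} \label{app:cpu}

Write $P$ for the given simulator and $\delta(t)=\min(1,\sqrt{t/B})$. Define $Q$ to have the same run time distribution, but given $T$ move probability $\gamma\delta(T)/2$ from label 2 to label 1. This increases $p_1$ by $\Delta=\gamma\psi(B)/2$. By C2, which implies $\gamma\le1/2$,
\begin{equation} \label{eq:chi}
\sum_j\frac{P(Y=j|T)^2}{Q(Y=j|T)}\le1+\frac{\delta(T)^2}2\le e^{T/(2B)}.
\end{equation}

List the runs which the sampler completes in order of completion, with durations $T_1,T_2,\dots$. Let $L_i$ be the product of $P(Y|T)/Q(Y|T)$ over the first $i$ of them. Which run is completed next does not depend on unrevealed labels. So by \eqref{eq:chi}, $L_i^2\exp\{-(T_1+\dots+T_i)/(2B)\}$ is a non-negative supermartingale under $Q$. Let $L$ be the value of $L_i$ when the sampler halts. On $\{\tau\le B\}$ the durations sum to at most $B$, so optional stopping gives $\E_Q[L^2\one\{\tau\le B\}]\le e^{1/2}$. By Cauchy--Schwarz, for any event $A$ determined by the output,
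\begin{equation} \label{eq:change}
P(\tau\le B)\le P(A^c)+\E_Q[L\one_A\one\{\tau\le B\}]\le P(A^c)+e^{1/4}Q(A)^{1/2}.
\end{equation}

Let $A$ be the event that the output frequency of label 1 is at most $p_1+\Delta/2$. For an exact sampler, Hoeffding's inequality bounds both $P(A^c)$ and $Q(A)$ by $e^{-n\Delta^2/2}$. So $P(\tau\le B)\le3e^{-n\Delta^2/4}$, which is the first claim of Theorem \ref{thm:cpu}. For an estimator, define $A$ using the estimate in place of the frequency. Chebyshev's inequality bounds both probabilities by $4/(n\Delta^2)$. So $P(\tau\le B)\le6/(\sqrt n\Delta)$, which is the second claim.

For Corollary \ref{cor:abc}, note that $\delta$ is subadditive and a run contains $1/z$ simulations on average. Wald's identity gives $\psi(B)\le\psi_0(B)/z$, and the upper bound follows from Theorem \ref{thm:upper}.

For the converse choose a cell $j$ with $\E[\delta(T_0)\one\{\theta\text{ is in cell }j\}]\ge\psi_0(B)/k$. Define $Q$ by multiplying $\Pr(\text{accept}\mid\theta,T_0)$ by $1-\delta(T_0)/2$ for $\theta$ in this cell. As acceptance probabilities are at most $1/2$, \eqref{eq:chi} holds for the acceptance decision at every $\theta$. Hence \eqref{eq:change} holds however the parameter values are chosen. The posterior probability of cell $j$ decreases by some $\Delta\ge\gamma(1-p_j)\psi_0(B)/(2k)$. Taking $A$ to be the event that the output frequency of this cell is at least $p_j-\Delta/2$ gives $P(\tau\le B)\le3e^{-n\Delta^2/4}$ as before.

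\end{document}
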